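\documentclass[conference,a4paper]{IEEEtran}

\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Nt}{\mathcal{N}_t}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Fundamental Limits of Non-Redundant Coded Elastic Matrix Multiplication on Heterogeneous Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a coded elastic computing (CEC) network that multiplies a stored matrix by a new input matrix in each time step. Each machine has its own speed, storage capacity and download budget, and its computation time is proportional to the number of symbols it returns. We consider non-redundant schemes, in which the returned symbols asymptotically add up to the size of the product. For any fixed network and finite field, and input vectors whose length is much larger than their number, we determine all achievable computation loads and the optimal computation time. The converse covers nonlinear codes with vanishing error probability. The answer is a matrix version of the filling problem of CEC: a load vector is achievable if and only if the identity is a sum of positive semidefinite matrices, one per machine, with norm bounded by the storage, normalized rank bounded by the download, and normalized trace equal to the load. Up to rounding, one linear storage placement is optimal for all sets of available machines and all speeds. When each machine holds equal fractions of the two matrices, a Euclid-like algorithm evaluates the answer and decides exactly when coding attains the classical communication lower bound for heterogeneous matrix multiplication.
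\end{abstract}

\section{Introduction}

Codes allow a distributed computation to finish when some of its machines do not. Maximum Distance Separable (MDS) codes do this for matrix-vector products \cite{lee}. For matrix-matrix products, polynomial codes \cite{yu} give each machine a $\frac1L$ fraction of one matrix and a $\frac1K$ fraction of the other, and any $LK$ machines recover the product. Random coefficients achieve the same \cite{rkrp}.

Coded Elastic Computing (CEC) \cite{yang} applies coding to networks in which machines join and leave between time steps. The storage is placed once and only the computation assignment changes. Woolsey, Chen and Ji found the optimal assignment for MDS-coded matrix-vector multiplication with heterogeneous speeds \cite{wcj}, and later with heterogeneous storage \cite{wcj2}. They first optimize the computation loads subject only to a cap on each machine. They then solve a {\it filling problem} to show that these loads can be realized with no redundant computation.

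For matrix-matrix products this approach meets a new difficulty. A machine with a fraction $\sigma$ of the rows of one matrix and a fraction $\delta$ of the columns of the other can compute a $\sigma\times\delta$ rectangle of the product, and rectangles of different shapes rarely fit together. Without coding, choosing the rectangles to minimize communication is NP-complete \cite{beaumont}. Coded designs cover particular families of parameters. Lagrange-coded elastic schemes \cite{zhong,zhong2} optimize the loads within a fixed code structure, and \cite{das} treats a strong machine as several weak ones. Bivariate polynomial codes \cite{bivariate} let each machine multiply all pairs of its coded blocks, under restrictions on the shapes of the rectangles. To our knowledge, the optimal loads for general parameters were not known even for linear codes, and it was not known whether nonlinear codes can do better.

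In this paper, we settle both questions for non-redundant schemes, with a fixed number of machines and input vectors whose length is much larger than their number. Theorem~\ref{th:main} gives the achievable loads and the optimal computation time for arbitrary speeds and arbitrary rational storage and download fractions. Counting symbols does not give the answer, since groups of machines obey further constraints that no code can avoid. These constraints say precisely that the filling problem has a solution in matrices that need not commute. Theorem~\ref{th:code} shows that one linear placement meets the optimum, up to rounding, in every time step. Hence, elasticity costs nothing in computation time. Theorem~\ref{th:alg} evaluates the constraints explicitly when $\sigma=\delta$ on each machine. It follows that coding attains the lower bound of \cite{beaumont} under a sharp condition on the two fastest machines.

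Some of our tools are borrowed. Claims~\ref{cl:minmax} and \ref{cl:field} are special cases of results of Schofield \cite{schofield} and Crawley-Boevey \cite{cb} on quiver representations, and we include proofs for completeness. The passage from subspaces to sums of symmetric matrices is the idea of Kempf and Ness \cite{kn}, familiar from Horn's problem \cite{bvw}. Sums of projections equal to a multiple of the identity are studied as tight fusion frames \cite{tff}. What is new is the coding theorem, in particular the converse that extracts subspaces from an arbitrary code, and the explicit solution of Section~\ref{sec:equal}.

\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$ and $\mu(\T)=\sum_{n\in\T}\mu[n]$. The column space of a matrix is $\col(\cdot)$. For a random matrix $\Y$ and a subspace $S$, $\Y S$ is the restriction of the linear map $\Y$ to $S$. Entropies are in base $|\F|$.

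\section{Network Model and Problem Formulation}
\label{sec:model}

There are $N$ machines and a $q\times r$ data matrix $\X$ over a finite field $\F$. In time step $t$, a master holds an $r\times m$ input matrix $\W$, and the available machines $\Nt\subseteq[N]$ help it to compute
\begin{equation}
\Y=\X\W .
\end{equation}
Machine $n$ has a speed $s[n]>0$, a storage fraction $\sigma[n]$ and a download fraction $\delta[n]$, both rational numbers in $[0,1]$. The input, the speeds and the download fractions may change with $t$, which we omit from the notation. A pair $(L,K)$ of positive integers is {\it admissible} if all of
\begin{equation}
a_n=\sigma[n]L,\qquad b_n=\delta[n]K
\end{equation}
are integers. We assume that $(q,m)$ is admissible.

A scheme consists of the following arbitrary functions.
\begin{itemize}
\item Machine $n$ stores a function $Z_n$ of $\X$ that takes at most $|\F|^{\sigma[n]qr}$ values.
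\item If $n\in\Nt$, it downloads a function $D_n$ of $\W$ that takes at most $|\F|^{\delta[n]rm}$ values, and returns a function $R_n$ of $(Z_n,D_n)$.
\item The master estimates $\Y$ from $\W$ and the responses.
\end{itemize}
The error probability is taken over independent uniform $\X,\W$.

A {\it computation load vector} is a nonnegative vector $\bs\mu$ indexed by $\Nt$ with
\begin{equation}
\mu(\Nt)=1. \label{eq:sum}
\end{equation}
It is {\it achievable} if there is a sequence of schemes with $r/m\to\infty$ and vanishing error probability in which $R_n$ takes at most $|\F|^{(\mu[n]+o(1))qm}$ values. The sizes $q$ and $m$ may be bounded or grow. Equation (\ref{eq:sum}) expresses non-redundancy. It is the normalized form of the load constraint in \cite{wcj}.

As in \cite{wcj}, time is the amount returned divided by speed. In our constructions each returned symbol is one inner product of length $r$. The optimal computation time is
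\begin{equation}
c^*=\inf_{\bs\mu\text{ achievable}}\ \max_{n\in\Nt}\frac{\mu[n]}{s[n]}. \label{eq:opt}
\end{equation}
This definition lets the storage be tailored to $\Nt$, $\bs s$ and $\bs\delta$, which only strengthens the converse. The placement of Section~\ref{sec:assign} does not use this freedom.

\section{An Example}
\label{sec:example}

Let $N=7$. Machines $1$ to $4$ are small, with $\sigma[n]=\delta[n]=\frac25$ and $s[n]=4$. Machines $5$ to $7$ are large, with $\sigma[n]=\delta[n]=\frac35$ and $s[n]=9$. Split $\X$ into five row blocks and $\W$ into five column blocks, and let $\Y_{ij}=\X_i\W_j$. A small machine can compute $4$ block products and a large one $9$.

In time step $1$, machines $1$ to $5$ are available. They can compute exactly $25$ products, so none may be wasted. Suppose that they store combinations of rows of $\X$ and receive uncoded columns of $\W$. If a column goes to $i\in\{0,1\}$ large and $j$ small machines, the master learns at most a fraction
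\[
\min\Big(1,\frac{3i+2j}{5}\Big)\le\frac{2+2i+j}{5}
\]
of that column of $\Y$. The averages of $i$ and $j$ are at most $\frac35$ and $\frac85$, so it learns at most $\frac{24}{25}$ of $\Y$. By symmetry, leaving the rows of $\X$ uncoded also fails. Now code both matrices:
\begin{center}
\small
\begin{tabular}{c|l|l}
$n$ & stores & downloads\\ \hline
1 & $\X_4,\ \X_5$ & $\W_4,\ \W_5$\\
2 & $\X_1,\ \X_3$ & $\W_4,\ \W_5$\\
3 & $\X_4+\X_1,\ \X_5+\X_2$ & $\W_4+\W_1,\ \W_5+\W_2$\\
4 & $\X_4+\X_2,\ \X_5+\X_3$ & $\W_4+\W_2,\ \W_5+\W_3$\\
5 & $\X_1,\ \X_2,\ \X_3$ & $\W_1,\ \W_2,\ \W_3$
\end{tabular}
\end{center}
Machines $1$, $2$ and $5$ return $17$ blocks of $\Y$. After these are subtracted, machine $3$ provides $\Y_{41}$, $\Y_{42}$, $\Y_{51}+\Y_{24}$ and $\Y_{52}+\Y_{25}$. Machine $4$ provides $\Y_{42}+\Y_{24}$, $\Y_{43}+\Y_{25}$, $\Y_{52}$ and $\Y_{53}$. The other $8$ blocks follow by substitution, and all machines finish at time $\frac1{25}$.

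In time step $2$, machines $1$, $2$, $5$ and $6$ are available. The loads $s[n]/26$ respect the individual caps $\sigma[n]\delta[n]$, which suggests a time of $\frac1{26}$. However, two $3$-dimensional subspaces of $\F^5$ always intersect, so in a code of the above form the large machines duplicate some work. We will see that $c^*=\frac1{25}$ over all codes.

In time step $3$, only the large machines are available. They can compute $27$ products, and yet no load vector is achievable.

\section{Optimal Computation Load Vector}
\label{sec:load}

\subsection{A Rank Function}

Let $(L,K)$ be admissible and let $\Bbbk$ be an algebraically closed field. For a set $\T$ of machines and matrices $\bs G_n\in\Bbbk^{a_n\times L}$, $\bs B_n\in\Bbbk^{K\times b_n}$, consider the linear map
\begin{equation}
\Phi(\bs M)=(\bs G_n\bs M\bs B_n)_{n\in\T},\qquad \bs M\in\Bbbk^{L\times K},
\end{equation}
and define
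\begin{equation}
\rho(\T)=\frac1{LK}\max_{(\bs G_n,\bs B_n)_{n\in\T}}\rank\Phi .
\end{equation}
The maximum is attained on a dense open set, so one rank computation with random entries from a large field finds $\rho(\T)$ with high probability. Claim~\ref{cl:field} shows that $\rho$ does not depend on $L$, $K$ or $\Bbbk$.

\begin{theorem}\label{th:main}
In the model of Section~\ref{sec:model}, fix any admissible $(L,K)$. For a computation load vector $\bs\mu$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\bs\mu$ is achievable.
\item[(b)] $\mu(\T)\le\rho(\T)$ for all $\T\subseteq\Nt$.
\item[(c)] There are real symmetric $K\times K$ matrices $\bs A_n$ with
\begin{equation}
\begin{gathered}
\sum_{n\in\Nt}\bs A_n=\bs I,\qquad \bs 0\preceq\bs A_n\preceq\sigma[n]\bs I,\\
\rank\bs A_n\le\delta[n]K,\qquad \tr\bs A_n=\mu[n]K .
\end{gathered}\label{eq:fill}
\end{equation}
\end{enumerate}
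An achievable load vector exists if and only if $\rho(\Nt)=1$, and in that case
\begin{equation}
c^*=\max_{\T\subsetneq\Nt}\frac{1-\rho(\T)}{s(\Nt\setminus\T)} . \label{eq:cstar}
\end{equation}
\end{theorem}

\begin{remark}
Diagonal solutions of (\ref{eq:fill}) describe uncoded downloads: machine $n$ computes a fraction $\bs A_n[j,j]$ of the $j$-th column block of $\Y$. The filling problem of \cite{wcj} asks for a diagonal solution with entries in $\{0,\frac1L\}$. Time step $1$ of the example has no diagonal solution of any size. If every $\delta[n]=1$, we may take $K=1$, and (\ref{eq:fill}) reduces to $\mu[n]\le\sigma[n]$. Thus the computation times of \cite{wcj,wcj2} are optimal among all non-redundant codes.
\end{remark}

\begin{remark}
Both restrictions in the model are needed. Two machines with $\sigma[n]=\delta[n]=\frac12$ have $\rho=\frac12$, but they can compute $\Y$ by splitting the inner dimension and returning $2qm$ symbols. Also, if $r=m$, the master can collect $\X$ itself with no download at all.
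\end{remark}

We first establish two properties of $\rho$. We then prove (a)$\Rightarrow$(b) in Section~\ref{sec:converse} and the remaining statements in Section~\ref{sec:assign}.

In the rest of this subsection, $n$ ranges over $\T$. Let $\bs V=(V_n)$ be a tuple of subspaces of $\Bbbk^K$ with $\dim V_n=b_n$. A subspace $S\subseteq\Bbbk^K$ has {\it type} $(k,\bs u)$ if $\dim S=k$ and $\dim(S\cap V_n)=u_n$. For fixed $S$, the last condition has codimension $u_n(K-k-b_n+u_n)$ in the Grassmannian of $V_n$, and $S$ itself has $k(K-k)$ parameters. Hence, outside a proper closed set of tuples, the type of every subspace satisfies
\begin{equation}
\sum_n u_n(K-k-b_n+u_n)\le k(K-k). \label{eq:general}
\end{equation}
We call such tuples {\it general}. Since Grassmannians are complete, the set $\mathcal V(k,\bs u)$ of tuples that admit a $k$-dimensional $S$ with $\dim(S\cap V_n)\ge u_n$ for all $n$ is Zariski closed.

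\begin{claim}\label{cl:minmax}
We have
\begin{equation}
K\rho(\T)=\max_{\bs V}\min_S\Big[\dim S+\sum_n\sigma[n]\dim\frac{V_n+S}{S}\Big]. \label{eq:minmax}
\end{equation}
If $\Bbbk=\overline\F$ and all $V_n$ are defined over $\F$, the minimum is attained by a subspace defined over $\F$.
\end{claim}

\begin{IEEEproof}
We may restrict to full-rank $\bs G_n,\bs B_n$. With $V_n=\col\bs B_n$ and $J_n=\ker\bs G_n$, the map $\Phi$ takes values in $\bigoplus_n\mathrm{Hom}(V_n,\Bbbk^L/J_n)$. Keep $L$ and the $a_n$ fixed, and let $e=e(K,\bs b)=\sum_na_nb_n-LK\rho(\T)$ be the least dimension of its cokernel. Define
\[
\theta_{\bs V}(S)=\sum_na_n\dim(S\cap V_n)-L\dim S .
\]
Then (\ref{eq:minmax}) says that $e=\min_{\bs V}\max_S\theta_{\bs V}(S)$.

Restriction to the spaces $S\cap V_n$ is surjective, and its composition with $\Phi$ factors through $\mathrm{Hom}(S,\Bbbk^L)$. So the cokernel of $\Phi$ has dimension at least $\theta_{\bs V}(S)$, which gives $e\ge\min\max\theta$.

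Conversely, we show by induction on $K$ that every $\bs V$ has a subspace with $\theta_{\bs V}(S)\ge e$. Let $h=e+LK-\sum_na_nb_n$ be the least nullity of $\Phi$. If $h=0$, which includes $K=0$, take $S=\Bbbk^K$.

Otherwise, the triples $(\bs V,\bs J,\bs M)$ with $\bs MV_n\subseteq J_n$ for all $n$ form a vector bundle of rank $h$ over the open set where the nullity is $h$. On a dense open subset of this bundle, $\gamma=\rank\bs M\ge1$ and $\gamma_n=\dim\bs MV_n$ are constant. Put $k=K-\gamma$ and $u_n=b_n-\gamma_n$. Count the dimension of this subset by choosing first $\bs M$, then $V_n$ meeting $\ker\bs M$ in dimension $u_n$, and then $J_n\supseteq\bs MV_n$. We obtain
\[
h\le\gamma(L+K-\gamma)-\sum_n\big[u_n(\gamma-\gamma_n)+a_n\gamma_n\big],
\]
that is,
\begin{equation}
e\le\sum_nu_n(a_n-\gamma+\gamma_n)-k(L-\gamma). \label{eq:count}
\end{equation}
The same subset projects onto a dense set of pairs $(\bs V,\bs J)$, which has two consequences.

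First, a dense set of tuples $\bs J$ admits a $\gamma$-dimensional subspace $C=\col\bs M$ with $\dim\Bbbk^L/(C+J_n)\ge a_n-\gamma+\gamma_n$. Take such a $\bs J$ and any subspaces $V_n'\subseteq\Bbbk^k$ of dimensions $u_n$. The map $\Phi$ of $(\bs V',\bs J)$, reduced modulo $C$, factors through $\mathrm{Hom}(\Bbbk^k,\Bbbk^L/C)$. Its cokernel therefore has dimension at least the right side of (\ref{eq:count}). By density, $e(k,\bs u)\ge e$.

Second, the subspaces $\ker\bs M$ show that the closed set $\mathcal V(k,\bs u)$ is dense, so it contains every tuple. Given $\bs V$, choose $S_0$ of dimension $k$ and $V_n'\subseteq S_0\cap V_n$ of dimension $u_n$. As $k<K$, induction gives $S\subseteq S_0$ with $\theta_{\bs V}(S)\ge\theta_{\bs V'}(S)\ge e(k,\bs u)\ge e$.

Finally, $\theta_{\bs V}(S+S')+\theta_{\bs V}(S\cap S')\ge\theta_{\bs V}(S)+\theta_{\bs V}(S')$, so there is a unique largest maximizer. If the $V_n$ are defined over $\F$, it is Galois invariant and hence defined over $\F$.
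\end{IEEEproof}

\begin{claim}\label{cl:field}
$\rho(\T)$ does not depend on $L$, $K$ or $\Bbbk$.
\end{claim}

\begin{IEEEproof}
The right side of (\ref{eq:minmax}) does not involve $L$. Transposing $\Phi$ shows that $K$ is irrelevant too. The minors of $\Phi$ are integer polynomials, so the maximum rank over $\Bbbk$ is at most that over $\mathbb C$. It remains to prove $e_{\mathbb C}\ge e_{\Bbbk}$.

Let $\bs V$ be general over $\Bbbk$, and let $S$ be the largest maximizer of $\theta=\theta_{\bs V}$, of type $(k,\bs u)$. Then $\theta(S)\ge e_\Bbbk$. Consider the natural map
\[
\Psi:\mathrm{Hom}(S,\Bbbk^K/S)\to\bigoplus_n\mathrm{Hom}\big(S\cap V_n,\Bbbk^K/(S+V_n)\big).
\]
Suppose $\Psi(\psi)=0$ with $\psi\ne0$. Let $S_-=\ker\psi$ and let $S_+\supsetneq S$ be the preimage in $\Bbbk^K$ of the image of $\psi$. Then $\psi$ identifies $S/S_-$ with $S_+/S$ and embeds $(S\cap V_n)/(S_-\cap V_n)$ in $(S_+\cap V_n)/(S\cap V_n)$. Thus $\theta(S_+)-\theta(S)\ge\theta(S)-\theta(S_-)\ge0$, contradicting the choice of $S$. So $\Psi$ is injective, and by (\ref{eq:general}) it is bijective.

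The map $\Psi$ has the same form as $\Phi$, so some complex instance with the same dimensions is bijective. This instance consists of subspaces of $\mathbb C^k$ and of $\mathbb C^{K-k}$. Their direct sums form a complex tuple $\bs V$ for which $S=\mathbb C^k$ has type $(k,\bs u)$. Near $(S,\bs V)$, the condition $\dim(S\cap V_n)\ge u_n$ is the vanishing of a Schur complement of the map $S\to\mathbb C^K/V_n$. The derivative of these equations with respect to $S$ is $\Psi$. By the implicit function theorem, $\mathcal V(k,\bs u)$ contains a Euclidean neighborhood of $\bs V$. Being Zariski closed, it contains every complex tuple. Claim~\ref{cl:minmax} now gives $e_{\mathbb C}\ge\sum_na_nu_n-Lk\ge e_\Bbbk$.
\end{IEEEproof}

\subsection{A Converse for Arbitrary Codes}
\label{sec:converse}

Fix a sequence of schemes achieving $\bs\mu$. Claim~\ref{cl:download} shows that each response essentially depends on only $\delta[n]m$ linear combinations of the columns of $\Y$. Claim~\ref{cl:storage} shows that a machine knows essentially at most $\sigma[n]q$ symbols of each combination, even if the combinations are chosen after $\W$ is seen.

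Let $R$ denote all responses. The matrix $\W$ has rank $m$ with probability tending to $1$, so $H(\Y|\W)=(1-o(1))qm$. Fano's inequality gives $H(\Y|R,\W)=o(qm)$, and hence $I(R;\Y|\W)=(1-o(1))qm$. Comparing this with (\ref{eq:sum}) and the sizes of the responses, we find
\begin{align}
H(R_n|\Y,\W)&=o(qm), \label{eq:pure}\\
H\big((R_n)_{n\in\T}|\W\big)&\ge(\mu(\T)-o(1))qm. \label{eq:full}
\end{align}

For each $n$, draw $\W_n'$ uniformly among the inputs that give the same download $D_n$ as $\W$, independently of $\X$. Define
\[
V_n=\{\bs y\in\F^m:\W\bs y\in\col\W_n'\}.
\]

\begin{claim}\label{cl:download}
We have $\mathbb E(\dim V_n-\delta[n]m)^+=o(m)$ and $H(R_n|\Y V_n,\W,\W_n')=o(qm)$.
\end{claim}

\begin{IEEEproof}
Fix a value $\bs w'$ of $\W'_n$ and an integer $v\le m$. At most $|\F|^{2m^2+r(m-v)}$ inputs $\bs w$ give $\dim V_n\ge v$. Indeed, we may choose a $v$-dimensional subspace, a linear map from it into $\col\bs w'$, and the values of $\bs w$ on a complement. A pair $(\bs w,\bs w')$ has probability at most $|\F|^{-rm}$ divided by the size of the download class of $\bs w'$. There are at most $|\F|^{\delta[n]rm}$ classes, so summing over $\bs w'$ gives
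\[
\Pr(\dim V_n\ge v)\le|\F|^{2m^2-r(v-\delta[n]m)} .
\]
For each fixed $\eta>0$ this tends to $0$ when $v\ge(\delta[n]+\eta)m$. The first statement follows.

The triples $(\X,\W,R_n)$ and $(\X,\W_n',R_n)$ have the same distribution, so (\ref{eq:pure}) also gives $H(R_n|\X\W_n',\W_n')=o(qm)$. Any four random variables satisfy the standard inequality
\begin{align*}
H(U|E)&\le I(U;P|E)+H(U|P)\\
&\le I(P';P|E)+H(U|P')+H(U|P).
\end{align*}
Condition on $(\W,\W_n')$ and take $U=R_n$, $P=\X\W$, $P'=\X\W_n'$ and $E=\Y V_n$. Then $P$ and $P'$ are the restrictions of the uniform matrix $\X$ to two subspaces, and $E$ is its restriction to their intersection. Hence $I(P';P|E)=0$, which proves the second statement.
\end{IEEEproof}

\begin{claim}\label{cl:storage}
Fix $0<\eta\le1$. With probability tending to $1$, the value $\bs w$ of $\W$ is such that all subspaces $S\subseteq S'\subseteq\F^m$ satisfy
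\[
I(Z_n;\X\bs wS'|\X\bs wS)\le q\big(\sigma[n]\dim(S'/S)+2\eta m\big).
\]
\end{claim}

\begin{IEEEproof}
Write $\sigma=\sigma[n]$. Fix $j\le m$ and a subspace $C_0\subseteq\F^r$ of dimension at most $m$. Call $\bs E\in\F^{r\times j}$ {\it bad} if
\[
I(Z_n;\X\bs E|\X C_0)>q(\sigma j+2\eta m).
\]
For as long as possible, pick a bad $\bs E_i$ such that $C_i=C_{i-1}+\col\bs E_i$ has dimension at least $\dim C_{i-1}+j-\eta m$. Since $H(\X\bs E_i|\X C_0)\le qj$, each step satisfies
\begin{align*}
&I(Z_n;\X\bs E_i|\X C_{i-1})\\
&\quad\ge q(j-\eta m)-H(\X\bs E_i|Z_n,\X C_0)\\
&\quad\ge I(Z_n;\X\bs E_i|\X C_0)-q\eta m>q(\sigma j+\eta m).
\end{align*}
By the chain rule these terms sum to at most $H(Z_n)\le\sigma qr$. So the process stops after $p$ steps, where $p(\sigma j+\eta m)\le\sigma r$. As $\sigma j\le m$, this implies $pj\le r/(1+\eta)$. Therefore, $C_p$ has codimension at least $\eta r/2-m$.

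Because the process has stopped, every bad $\bs E$ maps some $\lceil\eta m\rceil$-dimensional subspace of $\F^j$ into $C_p$. There are at most $|\F|^{m\lceil\eta m\rceil}$ such subspaces. For large $r/m$, a uniform $\bs E$ is thus bad with probability at most $|\F|^{-\eta m(\eta r/2-2m)}$.

Now fix $S\subseteq S'$. Let $C_0$ be the image of $S$ under $\W$, and let $\bs E$ be the image of a basis of a complement of $S$ in $S'$. Then $\bs E$ is uniform and independent of $C_0$. A union bound over the at most $|\F|^{2m^2}$ pairs $(S,S')$ completes the proof, since $r/m\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (a)$\Rightarrow$(b)]
Fix $\T$ and let $\Omega=(\W,(\W_n')_{n\in\T})$, which is independent of $\X$. Apply Claim~\ref{cl:minmax} with $(L,K)=(q,m)$, after enlarging or shrinking each $V_n$ to dimension $\delta[n]m$. Removing one dimension lowers the bracket in (\ref{eq:minmax}) by at most $1$. By Claim~\ref{cl:download}, we obtain a subspace $S\subseteq\F^m$, determined by $\Omega$, with
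\begin{equation}
\mathbb E\Big[\dim S+\sum_{n\in\T}\sigma[n]\dim\frac{V_n+S}S\Big]\le(\rho(\T)+o(1))m. \label{eq:S}
\end{equation}
Given $\Omega$, the response $R_n$ is a function of $Z_n$. Hence,
\begin{align*}
&H\big((R_n)_{n\in\T}|\W\big)=H\big((R_n)_{n\in\T}|\Omega\big)\\
&\quad\le H(\Y S|\Omega)+\sum_{n\in\T}H(R_n|\Y S,\Omega)\\
&\quad\le q\,\mathbb E\dim S+\sum_{n\in\T}I\big(Z_n;\Y(V_n+S)|\Y S,\Omega\big)\\
&\qquad+\sum_{n\in\T}H(R_n|\Y V_n,\Omega).
\end{align*}
The last sum is $o(qm)$ by Claim~\ref{cl:download}. Bound each mutual information by Claim~\ref{cl:storage}, or by $qm$ on the exceptional event. With (\ref{eq:full}) and (\ref{eq:S}), we get $\mu(\T)\le\rho(\T)+2N\eta$ for every $\eta>0$.
\end{IEEEproof}

\section{Optimal Computation Assignment}
\label{sec:assign}

\subsection{One Storage Placement for All Time Steps}

Split $\X$ into $L$ row blocks and $\W$ into $K$ column blocks. Machine $n$ stores the $a_n$ combinations of row blocks given by the rows $\bs g_{n,i}$ of $\bs G_n$. It downloads the combinations of column blocks given by the first $b_n$ of $K$ fixed vectors $\bs h_{n,1},\ldots,\bs h_{n,K}$. A {\it block product} multiplies one stored block by one downloaded block and has load $\frac1{LK}$.

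\begin{theorem}\label{th:code}
Fix $\F$, $\bs\sigma$, $L$ and $K$ with $L\bs\sigma$ integral. There is an integer $\nu$, equal to $1$ if $\F$ is large, and one linear code for all $r$ and all multiples $q$ of $\nu L$ and $m$ of $\nu K$, with the following property. For every $\Nt$, every $\bs\delta$ with $K\bs\delta$ integral, and all integers $\ell[n]\ge0$ with
\begin{equation}
\ell(\Nt\setminus\T)\ge LK(1-\rho(\T))\quad\forall\,\T\subseteq\Nt, \label{eq:caps}
\end{equation}
the master recovers $\Y$ without error from exactly $LK$ block products, at most $\ell[n]$ of them from machine $n$. These products can be selected with a number of field operations polynomial in $N$, $L$, $K$ and $\nu$. The same holds over $\mathbb R$ with $\nu=1$.
\end{theorem}

\begin{IEEEproof}
The block product $(n,i,j)$ is the combination of the blocks of $\Y$ with coefficient vector $\bs g_{n,i}\otimes\bs h_{n,j}$. Call $(\bs g,\bs h)$ {\it good} if every set of these vectors that is independent for indeterminate coefficients is independent. There are at most $2^{NLK}$ such sets, each certified by a nonzero minor of degree at most $2LK$. So good coefficients exist over $\mathbb R$ and over large finite fields.

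With good coefficients, the vectors available to a set $\T$ have rank $LK\rho(\T)$. Let $\mathcal E_n$ index the products available to machine $n$. By the matroid intersection theorem \cite{edmonds}, the largest independent set with at most $\ell[n]$ elements from each $\mathcal E_n$ has size
\[
\min_{\mathcal E}\Big[\rank\mathcal E+\sum_{n\in\Nt}\min\big(\ell[n],|\mathcal E_n\setminus\mathcal E|\big)\Big],
\]
and it can be found in polynomial time. Given $\mathcal E$, let $\T=\{n:|\mathcal E_n\setminus\mathcal E|<\ell[n]\}$. The bracket is at least $LK\rho(\T)+\ell(\Nt\setminus\T)$, which is at least $LK$ by (\ref{eq:caps}). The selected vectors thus form a basis, and $\Y$ is recovered.

If $\F$ is small, draw the coefficients uniformly from its extension of degree $\nu$. Conjugating $\bs g$ and $\bs h$ by two Galois automorphisms gives $\nu^2$ pairs, each uniformly distributed. By the Schwartz--Zippel lemma, all are good with probability at least $1-\nu^22^{NLK+1}LK|\F|^{-\nu}$, which is positive for large $\nu$. Cut each block into $\nu$ strips and replace each coefficient by its $\nu\times\nu$ multiplication matrix over $\F$. These matrices are simultaneously diagonalizable over the extension, with the conjugates as eigenvalues. The decoding equations therefore split into the systems of the $\nu^2$ good pairs, all of which are invertible.
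\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)$\Rightarrow$(a) and of (\ref{eq:cstar})]
If (b) holds, $\ell[n]=\lceil\mu[n]LK\rceil$ satisfies (\ref{eq:caps}). Letting $L\to\infty$ and $r/m\to\infty$ gives (a).

By (b), an achievable $\bs\mu$ has $\mu(\Nt\setminus\T)\ge1-\rho(\T)$. This forces $\rho(\Nt)=1$ and $c^*\ge c$, where $c$ is the right side of (\ref{eq:cstar}). Conversely, if $\rho(\Nt)=1$, then $\ell[n]=\lceil c\,s[n]LK\rceil$ satisfies (\ref{eq:caps}). The selected products are independent, so their loads satisfy (b). A limit point of these loads as $L\to\infty$ satisfies (b) and $\mu[n]\le c\,s[n]$.
\end{IEEEproof}

\begin{remark}
Whenever $\rho(\Nt)=1$, the fixed code of Theorem~\ref{th:code} finishes within the time of one block product after $c^*$. It finishes exactly at $c^*$ when all $c^*s[n]LK$ are integers.
\end{remark}

\subsection{The Matrix Filling Problem}

We now complete the proof of Theorem~\ref{th:main}. Let $\bs\Pi_S$ denote the orthogonal projection onto $S$.

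\begin{IEEEproof}[Proof of (c)$\Rightarrow$(b)]
Choose $V_n\subseteq\mathbb C^K$ of dimension $b_n$ containing $\col\bs A_n$. For any $S\subseteq\mathbb C^K$, the matrix $\bs\Pi_{S^\perp}\bs A_n\bs\Pi_{S^\perp}$ has norm at most $\sigma[n]$ and rank at most $\dim((V_n+S)/S)$. Since $\sum_{n\in\T}\bs A_n\preceq\bs I$,
\begin{align*}
K\mu(\T)&=\sum_{n\in\T}\tr(\bs\Pi_S\bs A_n)+\sum_{n\in\T}\tr(\bs\Pi_{S^\perp}\bs A_n\bs\Pi_{S^\perp})\\
&\le\dim S+\sum_{n\in\T}\sigma[n]\dim\frac{V_n+S}{S}.
\end{align*}
Minimizing over $S$ and using Claim~\ref{cl:minmax} gives (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)$\Rightarrow$(c)]
Theorem~\ref{th:code} over $\mathbb R$ gives a decomposition $\mathbb R^L\otimes\mathbb R^K=\bigoplus_nE_n$. Here $E_n$ has dimension $d_n\le\lceil\mu[n]LK\rceil$ and lies in some $U_n\otimes V_n$ with $\dim U_n=a_n$ and $\dim V_n=b_n$.

The tuples $(E_n,U_n,V_n)_n$ with these dimensions and inclusions form a compact set. Choose one that maximizes $\Delta=|\det[\bs O_n]_{n\in\Nt}|$, where the columns of $\bs O_n$ are an orthonormal basis of $E_n$. The maximum is positive. For a symmetric $K\times K$ matrix $\bs Q$, applying $\bs I\otimes e^{\tau\bs Q}$ gives another such tuple and multiplies $\Delta$ by
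\[
e^{\tau L\tr\bs Q}\prod_n\det\big(\bs O_n^{\mathsf T}(\bs I\otimes e^{2\tau\bs Q})\bs O_n\big)^{-1/2}.
\]
The derivative at $\tau=0$ vanishes, so
\begin{equation}
L\tr\bs Q=\sum_n\tr\big(\bs\Pi_{E_n}(\bs I\otimes\bs Q)\big). \label{eq:crit}
\end{equation}
Let $\bs A_n$ be $\frac1L$ times the partial trace of $\bs\Pi_{E_n}$ over $\mathbb R^L$. As $\bs Q$ is arbitrary, (\ref{eq:crit}) says that $\sum_n\bs A_n=\bs I$. From $\bs\Pi_{E_n}\preceq\bs\Pi_{U_n}\otimes\bs\Pi_{V_n}$ we get $\bs 0\preceq\bs A_n\preceq\sigma[n]\bs\Pi_{V_n}$, which gives the norm and rank constraints. Also, $\tr\bs A_n=d_n/L$.

Finally, let $L\to\infty$ with $K$ fixed. Since $\sum_nd_n=LK$, we have $d_n/L\to\mu[n]K$. Any limit point of the matrices solves (\ref{eq:fill}).
\end{IEEEproof}

\section{Equal Storage and Download Fractions}
\label{sec:equal}

When $\bs\sigma=\bs\delta$, the function $\rho$ can be evaluated without linear algebra. In Algorithm~\ref{alg}, the list $(a_n)$ is padded with zeros so that it has at least two entries.

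\begin{algorithm}
\caption{Rank Function for $\bs\sigma=\bs\delta$}
\label{alg}
\begin{algorithmic}[1]
\Statex {\bf Input}: $L$ and the integers $a_n=\sigma[n]L$, $n\in\T$
\State $d\leftarrow L$; sort so that $a_1\ge a_2\ge\cdots$
\While{$a_1+a_2>d$}
\State $(d,a_1,a_2)\leftarrow(2d-a_1-a_2,\ d-a_2,\ d-a_1)$
\State $a_n\leftarrow\min(a_n,d)$ for $n\ge3$; sort again
\EndWhile
\State \Return $1-\max\big(0,d^2-\sum_na_n^2\big)/L^2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
If $\bs\sigma=\bs\delta$, Algorithm~\ref{alg} returns $\rho(\T)$ after at most $L$ iterations.
\end{theorem}

\begin{IEEEproof}
Each iteration decreases $d$. Consider the bilinear forms on $\Bbbk^d\times\Bbbk^d$ that vanish on every $U_n\times V_n$, where $\dim U_n=\dim V_n=a_n$. Let $h(d,\bs a)$ be the least dimension of this space, which is attained on a dense open set of subspaces. Initially, $h=L^2(1-\rho(\T))$. It suffices to prove two claims.

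\begin{claim}
An iteration does not change $h(d,\bs a)$.
\end{claim}

Suppose that $U_1+U_2=V_1+V_2=\Bbbk^d$, which holds generically as $a_1+a_2>d$. Every form under consideration then vanishes on $(U_1\cap U_2)\times\Bbbk^d$ and on $\Bbbk^d\times(V_1\cap V_2)$. It is thus a form on the two quotients, of dimension $d'=2d-a_1-a_2$, that vanishes on the images of the $U_n\times V_n$. Generically, these images have the dimensions given in lines 3 and 4. So the new value of $h$ is at most the old one.

Conversely, take generic subspaces with the new dimensions and adjoin to each ambient space a summand of dimension $d-d'$. Add the whole summand to the first two subspaces, and add $(a_n-d')^+$ of its dimensions to the others. This gives subspaces with the old dimensions and the same space of forms.

\begin{claim}
If $a_1+a_2\le d$, then $h=\max(0,d^2-\sum_na_n^2)$.
\end{claim}

We may assume $d>0$. Put $\alpha_n=a_n/d$. The normalized rank is clearly at most $\min(1,\sum_n\alpha_n^2)$. If it is smaller, Claim~\ref{cl:minmax} with $L=K=d$, applied to a general tuple, gives a type $(k,\bs u)$ that satisfies (\ref{eq:general}) and
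\begin{equation}
\frac kd+\sum_n\alpha_n\frac{a_n-u_n}d<\min\Big(1,\sum_n\alpha_n^2\Big). \label{eq:fail}
\end{equation}
This forces $0<k<d$. Define numbers in $[0,1]$ by
\[
w=\frac kd,\qquad x_n=\frac{u_n}k,\qquad y_n=\frac{a_n-u_n}{d-k},
\]
so that $\alpha_n=wx_n+(1-w)y_n$. Let $\bar x=\sum_n\alpha_nx_n$ and $\bar y=\sum_n\alpha_ny_n$. Then (\ref{eq:fail}) and (\ref{eq:general}) become
\begin{equation}
\bar y<1<\bar x,\qquad\sum_nx_n(1-y_n)\le1. \label{eq:xy}
\end{equation}
Let $z_n=x_n+y_n-\alpha_n=(1-w)x_n+wy_n\ge0$. Since $\alpha_n$ lies between $x_n$ and $y_n$, we have $x_ny_n\le\alpha_nz_n$.

Set $\lambda=\max(\alpha_1,\frac12)$ and $\kappa=1-\lambda$. Every $n\ge2$ has $\alpha_n\le\kappa$, and so
\begin{equation}
\kappa x_n(1-y_n)\ge\alpha_nx_n(1-y_n)\ge\alpha_n(x_n-\kappa z_n). \label{eq:small}
\end{equation}
For $n=1$ we have
\begin{equation}
\kappa x_1(1-y_1)\ge\alpha_1(x_1-\kappa z_1)-(\lambda-\kappa). \label{eq:large}
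\end{equation}
Indeed, if $\alpha_1\le\frac12$, then $\lambda=\kappa$ and the argument for (\ref{eq:small}) applies. Otherwise $\alpha_1=\lambda$, and the left side is at least $\kappa(x_1-\lambda z_1)=\lambda(x_1-\kappa z_1)-(\lambda-\kappa)x_1$.

Add these inequalities and use (\ref{eq:xy}) together with $\sum_n\alpha_nz_n=(1-w)\bar x+w\bar y\le\bar x$. We get $\kappa\ge\lambda\bar x-(\lambda-\kappa)$, that is, $\bar x\le1$. This contradicts (\ref{eq:xy}).
\end{IEEEproof}

\subsection{Minimum Communication at Full Speed}

Suppose that all available machines must finish together, so that $\mu[n]=s[n]/s(\Nt)$, and that $\bs\sigma$ and $\bs\delta$ may be chosen for this set of machines. Beaumont {\it et al.} \cite{beaumont} minimize $\sum_n(\sigma[n]+\delta[n])$ over partitions of the unit square into rectangles of areas $\mu[n]$. A partition attains their lower bound $2\sum_n\sqrt{\mu[n]}$ only if squares of these areas tile the unit square. With coding, only the two fastest machines matter.

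\begin{corollary}
Let $|\Nt|\ge2$ and let $\mu[1]$ and $\mu[2]$ be the two largest loads. If $\bs\mu$ is achievable, then
\begin{equation}
\sum_{n\in\Nt}(\sigma[n]+\delta[n])\ge2\sum_{n\in\Nt}\sqrt{\mu[n]}. \label{eq:peri}
\end{equation}
If all $\sqrt{\mu[n]}$ are rational, equality can be attained if and only if $\sqrt{\mu[1]}+\sqrt{\mu[2]}\le1$. For arbitrary loads with $\sqrt{\mu[1]}+\sqrt{\mu[2]}<1$, the bound can be approached arbitrarily closely.
\end{corollary}

\begin{IEEEproof}
Theorem~\ref{th:main} gives $\mu[n]\le\rho(\{n\})=\sigma[n]\delta[n]$. This implies (\ref{eq:peri}), with equality only if $\sigma[n]=\delta[n]=\sqrt{\mu[n]}$ for all $n$. Take these fractions. If $\sigma[1]+\sigma[2]\le1$, Algorithm~\ref{alg} stops at once for every $\T$ and returns $\mu(\T)$, so (b) holds. Otherwise, one iteration gives
\[
\rho(\{1,2\})=\mu[1]+\mu[2]-(\sigma[1]+\sigma[2]-1)^2,
\]
and (b) fails. For the last statement, round each $\sqrt{\mu[n]}$ up to a nearby rational number.
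\end{IEEEproof}

\subsection{Example Using Algorithm \ref{alg}}

We return to Section~\ref{sec:example} and write the state of the algorithm as $(d;\bs a)$. In time step $1$, the state $(5;3,2,2,2,2)$ is terminal and $\rho(\Nt)=1$, in agreement with the explicit code.

In time step $2$, the two large machines reduce $(5;3,3)$ to $(4;2,2)$. With zero, one and two small machines added, $\rho$ equals $\frac{17}{25}$, $\frac{21}{25}$ and $1$, respectively. Every other set has $\rho(\T)=\sum_{n\in\T}\sigma[n]^2$. The set $\T=\{5,6\}$ attains the maximum in (\ref{eq:cstar}), and $c^*=\frac{8/25}{8}=\frac1{25}$.

In time step $3$, the algorithm runs through
\[
(5;3,3,3)\to(4;3,2,2)\to(3;2,2,1)\to(2;1,1,1).
\]
Hence $\rho(\Nt)=\frac{24}{25}$, and no load vector is achievable by any code.

\section{Conclusion}

We determined the achievable loads and the optimal computation time of non-redundant coded elastic matrix multiplication with heterogeneous speeds, storage and downloads, for input vectors whose length is much larger than their number. The loads are described by a filling problem in positive semidefinite matrices. Nonlinear codes do not improve on linear ones, and up to rounding, neither does moving data after an elastic event. Schemes that return more symbols than the product contains, such as those that split the inner dimension, lie outside our converse, and we leave their limits open.

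\end{document}
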